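# Randomized Wagering Mechanisms by Rounding Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A wagering mechanism elicits forecasts by redistributing the forecasters' own stakes. Chen, Liu and Wang showed that a randomized wagering mechanism can have eight desirable properties at once, including their worst-case form of Pareto optimality. We give a short, self-contained proof. It covers two or more agents, finitely many outcomes, and every strictly proper scoring rule with values in $[0,1]$. For neutrality, the rule must also be symmetric in the outcome labels.

The proof tosses one coin per agent to decide whether he forfeits his wager to the others. The same approach proves the original theorem on lottery mechanisms in full. It also proves the original theorem on surrogate mechanisms for binary events, except for three claims that we refute by example. The most important is that the random partition mechanism is not sybilproof.

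## 1 Introduction

In a wagering mechanism, each agent reports a forecast and deposits a wager, and the deposits are redistributed once the outcome is known. The weighted score wagering mechanism (WSWM) of Lambert et al. (2008) is truthful and needs no subsidy. However, agents typically risk only part of their wagers, which leaves room for side bets. Freeman et al. (2017) proved that no deterministic mechanism removes this inefficiency while staying individually rational, incentive compatible and weakly budget balanced.

Chen, Liu and Wang (2019), henceforth CLW, showed that randomization overcomes this obstacle. Their main result is that some randomized mechanism has all the properties (a)–(h) of Section 4. They state it for two constructions.

- Their Theorem 1 concerns a lottery, LWS. Its justification is a sketch that relies on the known properties of WSWM.
- Their Theorem 2 concerns two surrogate mechanisms for binary events. It asserts (a)–(g) for SWME and (a)–(h) for RP-SWME. The argument uses noisy copies of the outcome, a debiasing operator, a selection of error rates and a random partition of the agents.

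This paper gives a simpler route. Throughout, there are at least two agents, and the scoring rule is strictly proper with values in $[0,1]$. Label symmetry is assumed for neutrality only.

We first observe that a surrogate score is just a score rounded at random to one of two values. Choosing the two values directly gives the following rule.

> An agent who holds a fraction $\lambda$ of the pot and scores $\sigma$ forfeits his wager with probability $(1-\lambda)(1-\sigma)$. The other agents share it in proportion to their wagers.

This rule satisfies (a)–(h) for any finite number of outcomes (Theorem 2). The whole proof of CLW's main result is then Lemma 1 and Theorem 2. It needs no debiasing, error rate selection or partition, and it quotes no property of WSWM.

We also treat CLW's own mechanisms. Sampling LWS with two draws proves their Theorem 1 in a few lines (Theorem 1). Rounding reduces their Theorem 2 to a statement about decreasing affine functions (Theorem 3). That theorem cannot be proved exactly as they state it, because three of its claims are false:

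- RP-SWME is not sybilproof.
- RP-SWME is not Pareto optimal for three agents.
- Both surrogate mechanisms miss the strict inequality in the definition of no arbitrage when everyone submits the report whose score does not depend on the outcome.

We prove the rest and give a counterexample to each of these claims.

Section 2 reviews related work, and Sections 3 and 4 set up the model. Section 5 treats lotteries, Section 6 treats surrogate mechanisms, and Section 7 concludes.

## 2 Related works

Strictly proper scoring rules reward a single forecaster for honesty (Brier, 1950; Gneiting and Raftery, 2007). Kilgour and Gerchak (2004) made them self-financing by comparing scores, and Lambert et al. (2008) added wagers. Chen et al. (2014) studied arbitrage in these mechanisms, and Freeman et al. (2017) studied Pareto optimality. The incentive argument in our Lemma 1 is the standard one for WSWM, written out for completeness.

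Using a score as a probability is an established idea, as in the binarized scoring rule of Hossain and Okui (2013). Witkowski et al. (2018) use relative scores as the odds in a lottery for a single prize, which inspired LWS. CLW's surrogate scores come from Natarajan et al. (2013) and Liu and Chen (2018).

The construction closest to our rounding is the private wagering mechanism of Cummings et al. (2016). They draw independent two-valued versions of the scores and, as CLW later did, inherit incentives from WSWM through expected payoffs. They randomize only the benchmark against which an agent is compared, so their budget balances only in expectation. We round both sides of each comparison, as CLW's mechanisms implicitly do, and let the two values depend on the wagers. To our knowledge, the resulting forfeit rule and the counterexamples have not appeared before.

## 3 Preliminaries

There are $N\ge2$ agents and an event $X$ with $M\ge2$ possible outcomes. Agent $i$ has a fixed belief $p_i$, reports a distribution $\hat p_i$, and has an exogenous wager $w_i\ge0$. Let $W=\sum_i w_i$ and $\lambda_i=w_i/W$. A game with $W=0$ pays nothing, so we assume $W>0$.

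Fix a scoring rule $s_x(\cdot)\in[0,1]$ that is *strictly proper*:
$$\mathbb E_{X\sim p}\,s_X(p)>\mathbb E_{X\sim p}\,s_X(q)\qquad\text{for all }q\ne p.$$
For neutrality only, we assume that the score is unchanged when the outcomes are relabeled in both $x$ and the report. The Brier rule $1-\frac12\sum_y\bigl(p(y)-\mathbf 1[y=x]\bigr)^2$ meets all these requirements.

Given the outcome $x$, write $\sigma_i=s_x(\hat p_i)$ and $\bar\sigma=\sum_j\lambda_j\sigma_j$. WSWM gives agent $i$ the net-payoff
$$\Pi_i^{\rm WS}=w_i(\sigma_i-\bar\sigma)=\sum_{j\ne i}\frac{w_iw_j}{W}(\sigma_i-\sigma_j).\tag{1}$$

## 4 Randomized wagering mechanisms

**Definition 1.** A *randomized wagering mechanism* maps the reports, wagers and outcome to a joint distribution of net-payoffs $(\Pi_1,\dots,\Pi_N)$. It must satisfy $\Pi_i\ge-w_i$, and $\Pi_i=0$ whenever $w_i=0$.

All distributions in this paper have finite support. We write $\underline\Pi_i(x)$ for the least value that $\Pi_i$ takes with positive probability under outcome $x$.

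### 4.1 Desirable properties

The following properties are those of CLW. Each is required for all reports and wagers.

- **(a) Individual rationality.** Under any belief, an agent has a report with nonnegative expected net-payoff.
- **(b) Strict incentive compatibility.** Reporting $p_i$ maximizes agent $i$'s expected net-payoff under $p_i$, and does so uniquely if $0<w_i<W$.
- **(c) Ex-post budget balance.** Every realization has $\sum_i\Pi_i=0$.
- **(d) Sybilproofness.** Under no outcome can an agent raise his total expected net-payoff by dividing his wager among several accounts that repeat his report.
- **(e) Anonymity.** Permuting the agents permutes the joint distribution accordingly.
- **(f) Neutrality.** Relabeling the outcomes leaves the joint distribution unchanged.
- **(g) No arbitrage.** If all wagers are positive, each agent $i$ has $\underline\Pi_i(x)<0$ for some $x$.
- **(h) Pareto optimality.** If $\hat p_i\ne\hat p_j$, then $\underline\Pi_l(x)=-w_l$ for some $l\in\{i,j\}$ and some $x$.

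The condition $0<w_i<W$ in (b) is implicit in CLW. When it fails, Definition 1 and (c) force $\Pi_i=0$. Note also that (h) is automatic for a pair containing a zero wager.

### 4.2 Two sufficient conditions

Call a mechanism *unbiased* if $\mathbb E[\Pi_i\mid x]=\Pi_i^{\rm WS}$ for all $i$ and $x$. Call it *fully exposed* if every agent with $0<w_i<W$ has $\underline\Pi_i(x)=-w_i$ for some $x$.

**Lemma 1.** *An unbiased mechanism satisfies (a), with the truthful report, as well as (b) and (d). A fully exposed mechanism satisfies (g) and (h).*

*Proof.* Let $S(q)=\mathbb E_{X\sim p_i}s_X(q)$, which is uniquely maximized at $q=p_i$. By (1), agent $i$ expects
$$\sum_{j\ne i}\frac{w_iw_j}{W}\bigl(S(\hat p_i)-S(\hat p_j)\bigr).$$
Truthful reporting makes every term nonnegative and maximal. It is the unique maximizer if some $w_iw_j$ is positive. This gives (a) and (b). Splitting an account leaves $\bar\sigma$ unchanged, so the sybils' expected net-payoffs sum to $w_i(\sigma_i-\bar\sigma)$. This gives (d).

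Finally, in (g) and in the nontrivial case of (h), the agent concerned and some other agent both have positive wagers. Hence $0<w_i<W$, and full exposure applies. ∎

Every mechanism below treats the agents alike and depends on the outcome labels only through the scores, symmetrically. Properties (e) and (f) therefore hold by construction. Table 1 summarizes the results.

| Mechanism | Outcomes | (a)–(c), (e), (f) | (d) | (g) | (h) |
|---|---|---|---|---|---|
| LWS | any $M$ | yes | yes | yes | yes |
| Forfeit (this paper) | any $M$ | yes | yes | yes | yes |
| SWME | $M=2$ | yes | yes | unless all reports are flat | no |
| RP-SWME | $M=2$ | yes | no | unless all reports are flat | if $N\ne3$ |

*Table 1: Properties of the four mechanisms. A report is flat if its score does not depend on the outcome.*

## 5 Lottery wagering mechanisms

LWS awards the whole pot to a single agent. Agent $i$ wins with probability $(w_i+\Pi_i^{\rm WS})/W$.

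**Theorem 1.** *Under the assumptions of Section 3, LWS satisfies (a)–(h).*

*Proof.* Draw agents $J$ and $K$ independently from the distribution $\lambda$. Give the pot to $J$ with probability $\sigma_J$, and otherwise to $K$. Agent $i$ wins with probability
$$\lambda_i\sigma_i+(1-\bar\sigma)\lambda_i=\frac{w_i+\Pi_i^{\rm WS}}{W}.$$
So this procedure is LWS, and LWS is unbiased. The pot always goes to an agent with a positive wager, which gives Definition 1 and (c).

If $w_i<W$, some $j\ne i$ has $\lambda_j>0$. With probability $\lambda_j^2$ we have $J=K=j$, and then $i$ loses his wager. Thus LWS is fully exposed, and Lemma 1 completes the proof. ∎

## 6 Surrogate wagering mechanisms

CLW introduced surrogate mechanisms to avoid the large variance of a winner-takes-all lottery. We first describe these mechanisms as roundings, then analyze the forfeit rule, and finally return to SWME and RP-SWME.

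### 6.1 Generic surrogate wagering mechanisms

From the reports and wagers, choose for each agent an interval $[a_i,b_i]$ containing all his possible scores. Given $x$, independently *round* each $\sigma_i$ to a random $Z_i\in\{a_i,b_i\}$ with mean $\sigma_i$. Then pay
$$\Pi_i=\sum_{j\ne i}\frac{w_iw_j}{W}(Z_i-Z_j).\tag{2}$$
These payments are unbiased by linearity, and they sum to zero by antisymmetry. They vanish when $w_i=0$. Moreover,
$$\Pi_i\ \ge\ w_i\sum_{j\ne i}\lambda_j(a_i-b_j),\tag{3}$$
with equality when $i$ is rounded down and everyone else is rounded up.

CLW's surrogate mechanisms have this form. Let the event be binary, fix an agent, and write $s_0,s_1$ for his two possible scores. CLW flip the outcome $x$ with probability $e_x$, where $e_0+e_1\ne1$, independently for each agent. If the result is $y$, they use in (2) the score
$$\varphi_y=\frac{(1-e_{1-y})s_y-e_ys_{1-y}}{1-e_0-e_1}.\tag{4}$$
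By Cramer's rule, (4) is the unique solution of
$$(1-e_0)\varphi_0+e_0\varphi_1=s_0,\qquad e_1\varphi_0+(1-e_1)\varphi_1=s_1.$$
These equations say exactly that the score is rounded to $\{\varphi_0,\varphi_1\}$.

Conversely, suppose $s_0\ne s_1$. Rounding to $\{a,b\}$ is then the surrogate score with
$$e_0=\frac{s_0-a}{b-a},\qquad e_1=\frac{b-s_1}{b-a},$$
since $e_0+e_1\neq1$ and $(a,b)$ solves the two equations. So the two descriptions differ only at a *flat* report, one with $s_0=s_1$. There (4) is constant, whereas a rounding can still be random.

At most one report is flat. Indeed, strict propriety would make the constant score of each of two flat reports exceed that of the other. For a symmetric rule, the flat report is $1/2$.

### 6.2 The forfeit mechanism

Take $b_i=1$ for all $i$, and choose $a_i$ to make the bound (3) equal to $-w_i$. When all $\lambda_i<1$, this gives $a_i=1-1/(1-\lambda_i)\le0$. Then $Z_i=1-B_i/(1-\lambda_i)$, where $B_i$ is a Bernoulli variable with mean $(1-\lambda_i)(1-\sigma_i)$. Formula (2) becomes
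$$\Pi_i=-w_iB_i+\sum_{j\ne i}B_j\,w_j\,\frac{w_i}{W-w_j}.$$
We state this rule directly, for any number of outcomes and any wagers. The proof that follows does not use Section 6.1.

**Mechanism 1 (Forfeit).**

1. Given the outcome, each agent $j$ independently forfeits his wager with probability $(1-\lambda_j)(1-\sigma_j)$. Otherwise he keeps it.
2. Each forfeited wager is divided among all the other agents, whether or not they forfeit, in proportion to their wagers.

An agent with $w_j=W$ never forfeits, so step 2 is well defined.

**Theorem 2.** *Under the assumptions of Section 3, the forfeit mechanism satisfies (a)–(h).*

*Proof.* Money only changes hands, nobody gives up more than his wager, and an agent with zero wager receives nothing. This gives Definition 1 and (c).

The expected transfer from $j$ to $i$ is $\frac{w_iw_j}{W}(1-\sigma_j)$. Subtracting the expected transfer from $i$ to $j$ leaves $\frac{w_iw_j}{W}(\sigma_i-\sigma_j)$. By (1), the mechanism is unbiased.

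Let $0<w_i<W$. Some outcome has $\sigma_i<1$, since a report that always scored $1$ would be optimal under every belief. Under that outcome, $i$ forfeits with positive probability. Independently, each other agent with $w_j>0$ keeps his wager with probability at least $\lambda_j>0$. If all of these events occur, then $\Pi_i=-w_i$. Thus the mechanism is fully exposed, and Lemma 1 completes the proof. ∎

The rule also serves the purpose for which surrogate mechanisms were introduced. With unit wagers, $\Pi_i=-B_i+\frac1{N-1}\sum_{j\ne i}B_j$ has variance at most $1/2$ given $x$. Under LWS with unit wagers and identical reports, the variance is $N-1$.

### 6.3 Error rate selection (SWME) and random partition (RP-SWME)

From now on the event is binary. Let $m_i$ be the midpoint of agent $i$'s two possible scores, let $\delta_i$ be half the distance between them, and let $\bar m=\sum_j\lambda_jm_j$.

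SWME uses one error rate $e\in[0,1/2)$ for all agents and both outcomes. Put $t=1/(1-2e)$. Then (4) gives $a_i=m_i-t\delta_i$ and $b_i=m_i+t\delta_i$, so the error rate simply stretches every interval by the factor $t$. The bound (3) becomes $w_if_i(t)$, where
$$f_i(t)=\sum_{j\ne i}\lambda_j(a_i-b_j)=m_i-\bar m-tD_i,\qquad D_i=\sum_{j\ne i}\lambda_j(\delta_i+\delta_j).$$
In this notation, CLW's selection algorithm computes
$$r_i=\frac12-\frac{D_i}{2(1+m_i-\bar m)},$$
with $r_i=1/2$ when $D_i=0$. It sets $e=\min_ir_i$, or $e=0$ if this minimum is $1/2$. For $D_i>0$, the number $t_i=1/(1-2r_i)$ solves $f_i(t_i)=-1$. So SWME stretches the intervals until the first $f_i$ reaches $-1$, and it takes $t=1$ if all the $f_i$ are constant.

RP-SWME partitions the agents uniformly at random into pairs, with one triple if $N$ is odd. It then runs SWME in each group.

**Lemma 2.** *SWME always has $\Pi_i\ge-w_i$. If all wagers are positive and some report is not flat, then under either outcome every agent can lose money, and some agent can lose his whole wager.*

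*Proof.* For any reports $p$ and $q$, propriety gives
$$0\le\min_xs_x(p)\le\mathbb E_{X\sim q}s_X(p)\le\mathbb E_{X\sim q}s_X(q)\le\max_xs_x(q)\le1.$$
At $t=1$, every difference $a_i-b_j$ therefore lies in $[-1,0]$, and so
$$-(1-\lambda_i)\le f_i(1)\le0.$$
Each $f_i$ is affine and nonincreasing. Hence the selected $t$ is at least $1$ and has $f_i(t)\ge-1$ for all $i$. This proves the first claim.

Under the further hypotheses, every $D_i$ is positive and every $f_i(1)$ exceeds $-1$, so $t>1$. Consequently $f_i(t)<0$ for all $i$, and $f_i(t)=-1$ for some $i$. Since $0<e<1/2$, every pattern of flips has positive probability, so the bound (3) is attained. ∎

### 6.4 Properties of SWME and RP-SWME

**Theorem 3.** *Under the assumptions of Section 3, with a binary event:*

1. *SWME satisfies (a)–(f), and RP-SWME satisfies (a)–(c), (e) and (f).*
2. *Both satisfy (g) at every profile in which some report is not flat.*
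3. *RP-SWME satisfies (h) if $N\ne3$.*

*Proof.* SWME is a rounding, so it is unbiased and budget balanced. Lemmas 1 and 2 give all the claims about it.

In RP-SWME the partition does not depend on the reports. Definition 1, (a), (c) and the weak form of (b) hold for each partition, and hence for their mixture. Any two agents share a group with positive probability. Grouping $i$ with another agent of positive wager makes (b) strict. Grouping $i$ so that his group contains a non-flat report gives (g), by Lemma 2.

If $N\ne3$, any two agents form a group by themselves with positive probability. If their wagers are positive and their reports differ, one report is not flat, and Lemma 2 gives (h). ∎

CLW's Theorem 2 also asserts the three claims omitted from Theorem 3. The following examples refute them. All use the Brier rule $s_x(p)=1-(p-x)^2$, where $p$ is the reported probability of outcome $1$.

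**Example 1 (no arbitrage).** Let everyone report $1/2$. Every score (4) equals $3/4$, whatever the error rates, so every net-payoff is $0$. Nobody profits, but the strict inequality in (g) fails for both mechanisms.

**Example 2 (Pareto optimality).** Let three agents with unit wagers report $1$, $1/4$ and $3/4$. They form one group, so RP-SWME coincides with SWME. We have
$$f_1(t)=-\tfrac18-\tfrac t2,\qquad f_2(t)=f_3(t)=\tfrac1{16}-\tfrac{5t}{12}.$$
The selected value is $t=7/4$, where $f_2=f_3=-2/3$. Agents 2 and 3 disagree, yet each is sure to keep a third of his wager. So (h) fails.

**Example 3 (sybilproofness).** Let four agents wager $3,1,1,1$ and report $1,0,0,0$, and let $x=1$. Whoever his partner is, agent 1 expects $\frac{3\cdot1}{3+1}=\frac34$ under RP-SWME.

Now let him open three accounts with unit wagers, each reporting $1$. Each account meets one of the other three agents with probability $3/5$, and then expects $1/2$. Transfers between his own accounts cancel. His total is
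$$3\cdot\tfrac35\cdot\tfrac12=\tfrac9{10}>\tfrac34.$$
So (d) fails. If his belief is $p_1=1$, this is also a gain in expectation for a truthful agent.

The gap in CLW's argument for (d) is in their Lemma 3. It bounds the sum of the sybils' gains in *separate* games against agent $j$ by the gain of the merged account. But the factor $ww_j/(w+w_j)$ is strictly subadditive in $w>0$ when $w_j>0$, so for positive gains the inequality goes the other way.

## 7 Conclusion

The incentive properties considered here depend only on expected payoffs. No arbitrage and Pareto optimality depend only on which losses are possible. Rounding the scores preserves the expectations while letting the designer choose the worst case. For any strictly proper rule with values in $[0,1]$ that is symmetric in the labels, one coin per agent then achieves all eight properties. The forfeit rule can therefore replace RP-SWME, and it also covers events with more than two outcomes.
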